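# When a local error bound makes a grid system globally solvable: a threshold and a two steps Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $F(x)=0$ whose unknowns and equations are attached to sites of $\mathbf Z^d$, boundedly many to each site, with coupling between neighbouring sites only. Let $F$ be $L$-Lipschitz on a box in which the unknowns of each site range over a set of diameter at most $D$. Let the local error bound $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$ hold within Euclidean distance $b$ of the nonempty set $X^*$ of solutions in the box. We prove that if $b\ge C_dD(L/c)^d$, then an error bound holds on the whole box, site by site, with exponentially decaying weights. A two steps Levenberg-Marquardt method safeguarded by a block search then converges to $X^*$ from every point of the box, even when $\|F\|$ has spurious local minimizers. Each halving of the maximum residual takes a number of evaluations that is very large but independent of the size of the system. For $d\ge2$ the condition on $b$ is sharp up to the constant, since the problem is NP-hard when $C_d$ is replaced by a smaller constant. The convergence is cubic if, in addition, the Jacobian is Lipschitz, all zeros lie in the box, and the Lipschitz condition and the local error bound extend outside it. The same condition on $b$ gives a global convergence theorem for smooth nonconvex minimization on grids under local quadratic growth.

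*Keywords:* Nonlinear equations, Levenberg-Marquardt method, Local error bound condition, Sparse systems, Global convergence, NP-hardness.

## 1. Introduction

This paper concerns the system of nonlinear equations
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
where $\Omega\subset\mathbf R^n$ is a product of closed intervals, possibly $\mathbf R^n$ itself. The number of equations may differ from $n$. The solution set $X^*$ is assumed nonempty, and $J$ denotes the Jacobian of $F$ when it exists. In the theory of the Levenberg-Marquardt (LM) method, nonsingularity of $J$ is usually replaced by the local error bound
$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)\quad\text{for all }x\in\Omega\text{ with }\mathrm{dist}(x,X^*)\le b. \tag{2}$$
Under a bound of this kind near one solution, quadratic convergence was proved by Yamashita and Fukushima [18] and by Fan and Yuan [12]. Fan [10, 11] obtained cubic convergence by using each Jacobian twice. With $J=J(x)$, a parameter $\lambda>0$ and a constant $\hat\alpha>1$, the iteration of [11] is
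$$\begin{gathered}
s=-(J^TJ+\lambda I)^{-1}J^TF(x),\qquad \hat s=-(J^TJ+\lambda I)^{-1}J^TF(x+s),\\
x^+=x+s+\alpha\hat s,\qquad \alpha=\min\{1+\lambda\|\hat s\|^2/\|J\hat s\|^2,\ \hat\alpha\},
\end{gathered}\tag{3}$$
where $\alpha=1$ if $\hat s=0$.

Amini and Rostami [2] wanted this method to reach $X^*$ quickly from distant starting points. They proposed the parameter
$$\lambda_k=\mu_k\|F(x^k)\|^{\delta_k},\qquad 
\delta_k=\begin{cases}1/\|F(x^k)\|&\text{if }\|F(x^k)\|\ge1,\\ 1+1/k&\text{otherwise,}\end{cases} \tag{4}$$
and tested it on systems with about a thousand unknowns, most of them built from banded or block diagonal problems.

Their analysis does not cover the distant phase. The passage from the global to the local theory [2, Lemma 3.2] takes the limit of the iterates to be a solution, whereas descent yields only stationarity. The gap widens with $n$, because a point with a small error in every unknown can lie at a distance of order $\sqrt n$ from $X^*$, where (2) appears to say nothing. The standard guarantees of reaching a solution [14, 15] assume that $J$ is uniformly nondegenerate throughout the region visited, which rules out spurious local minimizers. See [19] for recent lower complexity bounds.

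We show that for systems on a $d$-dimensional grid the local condition (2) can be enough. Let $L$ be the Lipschitz constant of $F$, and let $D$ bound the diameter of the range of the unknowns at one site. The decisive condition is
$$b\ \ge\ C_d\,D\,(L/c)^d, \tag{5}$$
where $C_d$ depends only on $d$. It does not involve $n$. Our results are the following.

* Under (2) and (5), every $x\in\Omega$ has a solution $\bar x$ whose distance from $x$ at each site is bounded by the residuals, weighted to decay exponentially away from that site (Theorem 3.4).
* Under the same assumptions, Algorithm 2.1 reduces the maximum residual by a factor $\epsilon$ from every starting point in $\Omega$ with $O(\log(1/\epsilon))$ evaluations, uniformly in $n$ (Theorem 3.6). With the additional smoothness and error bound conditions of Assumption 4.1, it converges cubically (Theorem 4.4).
* For $d\ge2$, the problem is NP-hard when $C_d$ is replaced by a smaller constant, for arbitrarily large fixed $L/c$ (Theorem 6.1).
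* For bounds $\mathrm{dist}(x,X^*)\le\kappa\max\{\|F(x)\|,\|F(x)\|^\gamma\}$ on a bounded box, the critical exponent is $d/(d-1)$. Below it the bound improves to a linear one and Theorem 3.6 applies. Above it the problem is NP-hard (Corollary 3.7 and Theorem 6.1).

We also prove an advantage of (4) for smooth grid systems. If the initial error is small at every site and the initial damping is small, the method of [2] needs $O(\log n+\log\log(1/\epsilon))$ iterations. The earlier parameter can need order $\sqrt n$ (Corollary 4.5 and Remark 4.1).

The closest earlier results that we know are of two kinds. The first kind concerns localization. Demko, Moss and Smith [9] proved exponential decay for inverses of band matrices. Aldroubi, Baskakov and Krishtal [1] showed that boundedness below of a localized matrix does not depend on the choice of $\ell^p$ norm. Nonlinear versions were given by Sun [17] for strictly monotone maps, and by Shin, Anitescu and Zavala [16] near a regular solution of a graph-structured program. These results rest on injectivity of a linearization. Theorem 3.4 uses no derivative and allows nonisolated solutions.

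The second kind concerns global search in sparse problems. Bienstock and Muñoz [5] treat bounded treewidth at a cost polynomial in $1/\epsilon$. Chen, Sun and Yin [8] bound the suboptimality of blockwise local minimizers for perturbations of functions satisfying a global Polyak-Łojasiewicz inequality.

Several of our tools are borrowed. Shifted partitions come from approximation schemes such as Baker's [3]. Cutting along a shell of small energy is De Giorgi's slicing argument. Combining local nonlinear solves with Newton-type steps is the idea of nonlinear preconditioning [7]. Gromov's local-to-global theorem for isoperimetric inequalities [13] is an analogue of Theorem 3.4 in another field.

Section 2 describes the algorithm. Section 3 proves the pointwise error bound and global convergence, and Section 4 gives the local rate. Section 5 treats minimization, and Section 6 proves sharpness. The results are theoretical. The block search is exhaustive and is not proposed for practical use, and uniformity in $n$ requires uniform $L$, $c$, $b$ and $D$.

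## 2. The algorithm

Let $V\subset\mathbf Z^d$ be a finite set of *sites*, with the maximum-norm distance $|i-j|$. Site $i$ carries a vector $x_i$ of between $1$ and $\nu$ unknowns and a vector $F_i$ of at most $\nu$ equations.

**Definition 2.1.** *We call (1) a grid system if each $F_i(x)$ depends only on the $x_j$ with $|i-j|\le1$.*

After grouping unknowns, banded systems are grid systems with $d=1$, and systems with a bounded stencil on a $d$-dimensional lattice are grid systems as well.

We write $|x_i|$ for the Euclidean norm of $x_i$, and $\|x\|_p$ for the $\ell^p$ norm of $(|x_i|)_{i\in V}$. Thus $\|x\|_2=\|x\|$. Distances in $\|\cdot\|$ and $\|\cdot\|_\infty$ are denoted by $\mathrm{dist}$ and $\mathrm{dist}_\infty$. For $S\subset\mathbf Z^d$, the vector $x_S$ equals $x$ on $S$ and zero elsewhere. We have $\Omega=\prod_i\Omega_i$, and we put $D=\max_i\mathrm{diam}\,\Omega_i\le\infty$. The projections onto $\Omega_i$ and $\Omega$ are $\Pi_i$ and $\Pi$.

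The safeguard is a search in which each site has its own trust region. For an integer $N\ge1$, put
$$e_i(z)=\max_{j\in V}\,2^{-\min\{|i-j|,N^2\}/N}|F_j(z)|. \tag{6}$$
In each dimension up to $\nu$, fix a finite $2^{-N}$-net of the closed unit ball, contained in that ball.

For $l=0,\dots,d$, the $l$-th partition of $\mathbf Z^d$ consists of the cubes of side $(d+1)N^2$ whose lowest corners lie in
$$lN^2(1,\dots,1)+(d+1)N^2\mathbf Z^d.$$
A site is *$l$-inner* if all lattice points within distance 1 of it lie in its own cube of this partition.

The *$l$-th sweep* replaces $z\in\Omega$ by
$$z_i'=\Pi_i\big(z_i+Ne_i(z)\,\xi_i\big),\qquad i\in V. \tag{7}$$
In each cube, the net points $\xi_i$ are chosen to minimize the maximum of $|F_i(z')|$ over the $l$-inner sites of that cube. Let $B_N(x)$ be the result of applying sweeps $0,\dots,d$ in turn to $x$.

**Remark 2.1.** The objective of a cube depends only on the unknowns in that cube. One evaluation of $F$ therefore tests one candidate in every cube at once. So $B_N(x)$ is computed with $C$ evaluations of $F$ and $Cn$ further operations, where $C$ depends only on $N$, $d$ and $\nu$.

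**Algorithm 2.1** (Two steps LM method with block search)

Input: $x^0\in\Omega$, $\mu>0$ and $\hat\alpha>1$.

Step 0. Set $k:=0$ and $N:=1$.

Step 1. Compute $r_k=\|F(x^k)\|_\infty$. If $r_k=0$, stop.

Step 2. Compute $x^+$ by (3) with $x=x^k$ and $\lambda=\mu r_k$. If $\|F(\Pi x^+)\|_\infty\le r_k/2$, set $x^{k+1}=\Pi x^+$ and go to Step 4.

Step 3. While $\|F(B_N(x^k))\|_\infty>r_k/2$, set $N:=N+1$. Then set $x^{k+1}=B_N(x^k)$.

Step 4. Set $k:=k+1$ and go to Step 1.

Step 2 is omitted unless $F$ is differentiable on $\mathbf R^n$. The algorithm does not use $L$, $c$ or $b$.

## 3. The global convergence

**Assumption 3.1**

(a) The system (1) is a grid system, and $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

(b) The set $X^*$ is nonempty, and (2) holds with $0<c\le L$ and $0<b\le\infty$.

Condition (5) is regarded as satisfied whenever $b=\infty$. Put $\ell=3^{d/2}L$. Applying (a) to points that differ only at sites within distance 1 of $i$ gives
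$$|F_i(x)-F_i(y)|\le\ell\max_{|j-i|\le1}|x_j-y_j|,\qquad x,y\in\Omega. \tag{8}$$

We fix
$$\theta=9^{-d}/20,\qquad C_d=2(3/\theta)^d,$$
and let $R$ be the least multiple of 4 with $R\ge2L^2/(\theta c)^2$. Then $R\le3L^2/(\theta c)^2$, and so
$$L\sqrt{2/R}\le\theta c,\qquad 2(3R)^{d/2}\le C_d(L/c)^d. \tag{9}$$

Partition $\mathbf Z^d$ into cubes of side $R$, called *cells*. The cells are indexed by $\mathbf Z^d$, and $|P-Q|$ is the distance between the indices of $P$ and $Q$. Let $Q_m$ be the union of the cells $P$ with $|P-Q|\le m$. Sums and maxima over cells run over those that meet $V$.

The first lemma joins any point to a solution at a small cost in residual.

**Lemma 3.1.** *Let Assumption 3.1 hold. Let $u\in\Omega$ and $y\in X^*$, let $Q$ be a cell, and let $m\ge0$. There is a set $S$ with $Q_m\subset S\subset Q_{m+1}$ such that $z=y+(u-y)_S\in\Omega$ satisfies*
$$\|F(z)\|\le\|F(u)_{Q_{m+1}}\|+\theta c\,\|(u-y)_{Q_{m+1}\setminus Q_m}\|. \tag{10}$$

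*Proof.* Let $T_a$ be the set of lattice points at distance $a$ from $Q_m$. The $R/2$ sets $T_{a-1}\cup T_a$, for $a=2,4,\dots,R$, partition $Q_{m+1}\setminus Q_m$. Hence one of them, $T=T_{a-1}\cup T_a$, satisfies
$$\|(u-y)_T\|\le\sqrt{2/R}\,\|(u-y)_{Q_{m+1}\setminus Q_m}\|.$$
Let $S$ consist of the points within distance $a$ of $Q_m$.

If $i$ is within distance $a-1$ of $Q_m$, then $F_i(z)=F_i(u)$. If its distance is at least $a+2$, then $F_i(z)=F_i(y)=0$. At the remaining sites, $F_i(z)=F_i(y+(u-y)_T)$, and these entries together have norm at most $L\|(u-y)_T\|$. Now (10) follows from (9). □

In the next two lemmas, $x\in\Omega$ is fixed, and the $\rho_Q$ are any numbers, not all zero, with
$$\rho_Q\ge\|F(x)_{Q_1}\|.$$
We first copy $x$ into a given solution on one cell, and then restore the equations by a rapidly decaying correction.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $y\in X^*$ satisfy $\|(x-y)_{Q_1}\|\le b$. Put*
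$$\sigma=\rho_Q/c+\theta\|(x-y)_{Q_1}\|.$$
*There are a set $S\supset Q$ and finitely many vectors $w^0,w^1,\dots$ such that*
$$y'=y+(x-y)_S+\sum_{m\ge0}w^m\in X^*, \tag{11}$$
*where $w^m$ is supported in $Q_{m+2}$ and $\|w^m\|\le\theta^m\sigma$.*

*Proof.* Lemma 3.1 with $u=x$ and $m=0$ gives $z^0=y+(x-y)_S$. Write $t_m=\mathrm{dist}(z^m,X^*)$. We have $t_0\le\|z^0-y\|\le b$, so (2) and (10) give $t_0\le\sigma$.

Suppose that $z^m\in\Omega$ equals $y$ outside $Q_{m+1}$ and that $t_m\le b$. Let $u^m$ be a solution nearest to $z^m$. Lemma 3.1, applied to $u^m$ with index $m+1$, gives a set $S'$ with $Q_{m+1}\subset S'\subset Q_{m+2}$ and the point
$$z^{m+1}=y+(u^m-y)_{S'}=z^m+w^m,\qquad w^m=(u^m-z^m)_{S'}.$$
Both $\|w^m\|$ and $\|z^{m+1}-u^m\|$ are at most $t_m$, so (2) applies to $z^{m+1}$.

We have $F(u^m)=0$, and $u^m-y=u^m-z^m$ outside $Q_{m+1}$. Hence (10) gives $t_{m+1}\le\theta t_m$. Once $Q_{m+1}\supset V$, we have $z^{m+1}=u^m\in X^*$, and the construction stops. □

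We call the passage from $y$ to $y'$ a *repair at $Q$*, and $w=\sum_m w^m$ its *correction*. Although $x$ may lie far outside the region where (2) holds, a repair uses (2) only inside that region.

**Lemma 3.3.** *Let Assumption 3.1 hold, and suppose that*
$$C_d(L/c)^d\,\mathrm{dist}_\infty(x,X^*)\le b. \tag{12}$$
*Then there is $\bar x\in X^*$ such that, for every cell $Q$,*
$$\|(x-\bar x)_Q\|\le2E_Q,\qquad E_Q=\frac1{\theta c}\max_P2^{-|P-Q|}\rho_P. \tag{13}$$

*Proof.* All $E_Q$ are positive, and $E_P\le2E_Q$ when $|P-Q|\le1$. For $t\ge0$, put
$$A_t=2^{-t}R^{d/2}\,\mathrm{dist}_\infty(x,X^*),\qquad \mathcal G_t=\{Q:E_Q\le A_t\}.$$
The sets $\mathcal G_t$ decrease and are eventually empty.

Start from a solution $y$ nearest to $x$ in the maximum norm, so that $\|(x-y)_P\|\le A_0$ for every $P$. In stage $t=0,1,\dots$, repair the current solution once at each cell of $\mathcal G_t$, in any order. We prove by induction over the repairs that each of them is possible and that the following holds.

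(∗) *For every cell $P$ and every $t$, the sum of $\|w_P\|$ over the corrections made so far in stage $t$ is at most $A_t/2$.*

By (11), a repair at $Q$ replaces $x-y$ by $(x-y)_{V\setminus S}-w$. It therefore increases $\|(x-y)_P\|$ by at most $\|w_P\|$, and it resets $\|(x-y)_Q\|$ to $\|w_Q\|$.

Assume (∗) at some moment of stage $t$, and fix $P$. Let $\tau$ be the smaller of $t$ and the first index $j$ with $P\notin\mathcal G_j$. At the start of stage $\tau$ we had $\|(x-y)_P\|\le A_\tau$. For $\tau=0$ this is the initial bound. For $\tau>0$ it follows from (∗), because $P$ was repaired in stage $\tau-1$.

Since then, this norm has grown by at most $\sum_{j\ge\tau}A_j/2=A_\tau$. If $\tau<t$, then $A_\tau<E_P$. Consequently the current solution satisfies
$$\|(x-y)_P\|\le2\max\{A_t,\min\{A_0,E_P\}\}\qquad\text{for all }P. \tag{14}$$

Let $Q\in\mathcal G_t$ be the next cell to be repaired. By (14), (9) and (12),
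$$\|(x-y)_{Q_1}\|\le2\cdot3^{d/2}A_0\le b,$$
so the repair is possible. For $P\subset Q_1$ we have $E_P\le2A_t$, and (14) gives $\|(x-y)_P\|\le4A_t$. Also $\rho_Q/c\le\theta E_Q\le\theta A_t$. Thus this repair, like every earlier one in stage $t$, has
$$\sigma\le(1+4\cdot3^{d/2})\,\theta A_t\le5^{-d}A_t/4.$$
A given cell lies in $Q_{m+2}$ for at most $(2m+5)^d\le5^d2^{md}$ cells $Q$. So the sum in (∗), including the new correction, is at most
$$\frac{A_t}4\sum_{m\ge0}(2^d\theta)^m\le\frac{A_t}2.$$
This completes the induction.

When $\mathcal G_t$ is empty, $A_t<E_P$ for all $P$, and (14) gives (13) for the final solution. □

**Theorem 3.4.** *Let Assumption 3.1 hold, and put $K_0=8(3R)^{d/2}/(\theta c)$. For every $x\in\Omega$ satisfying (12), there is $\bar x\in X^*$ with*
$$|x_i-\bar x_i|\le K_0\max_{j\in V}2^{-|i-j|/R}|F_j(x)|\qquad\text{for all }i\in V. \tag{15}$$
*The same $\bar x$ satisfies*
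$$\|x-\bar x\|_p\le K_1\|F(x)\|_p,\qquad1\le p\le\infty, \tag{16}$$
*where $K_1$ depends only on $d$, $L$ and $c$. If (5) holds, these conclusions hold for every $x\in\Omega$.*

*Proof.* We may assume $F(x)\ne0$. Apply Lemma 3.3 with
$$\rho_P=\|F(x)_{P_1}\|\le(3R)^{d/2}\max_{j\in P_1}|F_j(x)|.$$
For $i\in Q$ and $j\in P_1$ we have $|i-j|\le(|P-Q|+2)R$. This gives (15). Bounding the maximum by a sum and using Young's convolution inequality gives (16). Finally, $\mathrm{dist}_\infty(x,X^*)\le D$ on $\Omega$, so (5) implies (12). □

We next apply this bound to the block search.

**Lemma 3.5.** *Let Assumption 3.1 and (5) hold. If $N\ge\max\{K_0,R\}$, then for every $x\in\Omega$,*
$$\|F(B_N(x))\|_\infty\le2^{1-N}(1+2\ell N)^{d+1}\|F(x)\|_\infty. \tag{17}$$

*Proof.* Put $K=1+2\ell N$ and $r=\|F(x)\|_\infty$. Let $z^0=x$, and let sweep $l$ take $z^l$ to $z^{l+1}$. Since $e_j\le2e_i$ for $|i-j|\le1$, relations (7) and (8) give
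$$|F_i(z^{l+1})|\le Ke_i(z^l)\qquad\text{for all }i. \tag{18}$$
In particular, $\|F(z^l)\|_\infty\le K^lr$.

By (15), some solution $\bar z$ satisfies $|\bar z_i-z^l_i|\le Ne_i(z^l)$ for all $i$. Hence one of the candidates (7) is within $2^{-N}NK^lr$ of $\bar z$ at every site. By (8) and the choice made in each cube,
$$|F_i(z^{l+1})|\le2^{-N}K^{l+1}r\qquad\text{if $i$ is $l$-inner.} \tag{19}$$

Fix a site $i_d$. For $l=d,\dots,1$, let $i_{l-1}$ attain the maximum defining $e_{i_l}(z^l)$. By (18),
$$|F_{i_l}(z^{l+1})|\le K\,2^{-\min\{|i_l-i_{l-1}|,N^2\}/N}\,|F_{i_{l-1}}(z^l)|. \tag{20}$$
If some $i_l$ is $l$-inner, then (19) and (20) give $|F_{i_d}(z^{d+1})|\le2^{-N}K^{d+1}r$.

Otherwise, each $i_l$ has a coordinate congruent to $lN^2$ or $lN^2-1$ modulo $(d+1)N^2$. There are $d+1$ sites and only $d$ coordinates, so two of the sites have this property in the same coordinate. These two sites are at least $N^2-1$ apart. By the triangle inequality, the truncated distances in (20) add up to at least $N^2-1$. Therefore $|F_{i_d}(z^{d+1})|\le2^{1-N}K^{d+1}r$. □

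**Theorem 3.6.** *Let Assumption 3.1 and (5) hold. For every $x^0\in\Omega$, Algorithm 2.1 is well defined, with or without Step 2, and*
$$\|F(x^k)\|_\infty\le2^{-k}\|F(x^0)\|_\infty,\qquad \mathrm{dist}_\infty(x^k,X^*)\le2^{-k}K_0\|F(x^0)\|_\infty.$$
*Each iteration uses at most one Jacobian and at most $C$ values of $F$, where $C$ depends only on $d,\nu,L,c$. Without Step 2, each iteration uses no Jacobian and at most $Cn$ further operations, and the iterates converge to a solution.*

*Proof.* There is $N_1\ge\max\{K_0,R\}$, depending only on $d,L,c$, for which the factor in (17) is at most $1/2$. So $N$ never exceeds $N_1$, and every iteration halves $r_k$. The distance bound is (15), and the cost follows from Remark 2.1. By (7) and (18), which holds for every $N$, Step 3 moves each site by at most a constant times $r_k$. These moves are summable. □

**Remark 3.1.** The assumptions allow spurious local minimizers. The function $g(t)=t+2\sin t$ satisfies $|g(t)|\ge|t|/2$, and $|g|$ has strict local minima at $4\pi/3+2\pi j$ for $j\ge0$. Composing every equation with $g$ preserves $X^*$ and Assumption 3.1, with constants $3L$, $c/2$ and $b$. Starting from $F(x)=x$, we get a system with $b=\infty$ and infinitely many spurious local minimizers.

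Theorem 3.6 also covers the recovery of $x^\dagger\in\Omega$ from $G(x^\dagger)$ whenever $G$ has the grid structure and is bi-Lipschitz onto its image, since then $b=\infty$.

**Corollary 3.7.** *Let Assumption 3.1(a) hold, let $X^*\ne\emptyset$ and $D<\infty$, and suppose that*
$$\mathrm{dist}(x,X^*)\le\kappa\max\{\|F(x)\|,\|F(x)\|^\gamma\}\qquad\text{for all }x\in\Omega. \tag{21}$$
*If $\gamma\ge1$ and $(d-1)\gamma<d$, then the conclusions of Theorems 3.4 and 3.6 hold on all of $\Omega$, with constants depending only on $d,\nu,L,D,\kappa,\gamma$.*

*Proof.* We may assume $L\ge1/\kappa$. For any $b\ge\kappa$, inequality (21) implies (2) with $c=\kappa^{-1}(b/\kappa)^{1/\gamma-1}$. Then $bc^d$ is a constant multiple of $b^{1-d+d/\gamma}$, and the exponent is positive. So (5) holds for large $b$. □

## 4. Local convergence rate of Algorithm 2.1

In this section we analyse (3) in the maximum norm.

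**Assumption 4.1**

(a) The map $F$ is defined on $\mathbf R^n$, and all its zeros lie in $\Omega$.

(b) Assumption 3.1 holds with $\mathbf R^n$ in place of $\Omega$ and some $b'>0$ in place of $b$.

(c) $F$ is differentiable, and $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.

No lower bound on $b'$ is required. By Theorem 3.4, inequality (16) holds at all points of $\mathbf R^n$ within maximum-norm distance $b'(c/L)^d/C_d$ of $X^*$.

Until the end of Theorem 4.3, $C$ denotes constants depending only on $d,L,c,b'$, and $p\in\{2,\infty\}$. As in (8), each block of $J(x)-J(y)$ has norm at most $\ell\|x-y\|_\infty$. Each block row and block column has at most $3^d$ nonzero blocks. Hence
$$\|J(x)-J(y)\|_p+\|J(x)^T-J(y)^T\|_p\le C\|x-y\|_\infty. \tag{22}$$

The following consequence of the error bound is standard; compare [4].

**Lemma 4.1.** *Under Assumption 4.1, the nonzero singular values of $J(\bar x)$ lie in $[c,L]$ for every $\bar x\in X^*$.*

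*Proof.* The upper bound is clear. Let $v$ be a unit vector in the range of $J(\bar x)^T$, and let $y^t$ be a solution nearest to $\bar x+tv$, where $t>0$. Then $\|y^t-\bar x\|\le2t$ and $J(\bar x)(y^t-\bar x)=O(t^2)$. So $v^T(y^t-\bar x)=O(t^2)$, and
$$\mathrm{dist}(\bar x+tv,X^*)\ge t-O(t^2).$$
Applying the error bound and letting $t\to0$ gives $\|J(\bar x)v\|\ge c$. □

We consider $x\in\mathbf R^n$ and $\lambda$ satisfying
$$\mathrm{dist}_\infty(x,X^*)\le\eta,\qquad0<\lambda\le\eta,\qquad r^2\le\eta\lambda,\qquad\text{where }r=\|F(x)\|_\infty. \tag{23}$$
Here $\eta>0$ is sufficiently small in terms of $d,L,c,b'$. Note that (23) implies $r\le\eta$.

**Lemma 4.2.** *Let Assumption 4.1 and (23) hold. Put $J=J(x)$ and $M=(J^TJ+\lambda I)^{-1}J^T$. Then*
$$\|M\|_p+\|M^T\|_p\le C(1+r/\lambda),\qquad\|I-MJ\|_p+\|I-JM\|_p\le C.$$

*Proof.* Take $\bar x$ from Theorem 3.4, so that $\|x-\bar x\|_\infty\le Cr$. Put
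$$H=\begin{bmatrix}0&J\\J^T&0\end{bmatrix},$$
and define $\bar H$ in the same way from $J(\bar x)$. Let $P_0$ be the orthogonal projector onto $\ker\bar H$, and let $\bar H^\dagger$ be the pseudoinverse of $\bar H$.

We bound these two matrices by polynomial approximation, as in [9]. With $W=I-\bar H^2/L^2$, we have
$$I-P_0=\sum_{t\ge0}W^t(I-W),\qquad\bar H^\dagger=L^{-2}\sum_{t\ge0}W^t\bar H.$$
By Lemma 4.1, the $t$-th terms have Euclidean operator norm at most $C(1-c^2/L^2)^t$. They couple only sites within distance $2t+2$, so their maximum norms are larger by a factor of at most $(4t+5)^{d/2}$. Summing gives $\|P_0\|_p+\|\bar H^\dagger\|_p\le C$.

Let $\mathrm i$ be the imaginary unit. For small $\eta$, it follows that
$$\bar G:=(\bar H-\mathrm i\sqrt\lambda I)^{-1}=\frac{\mathrm iP_0}{\sqrt\lambda}+\bar H^\dagger(I-\mathrm i\sqrt\lambda\bar H^\dagger)^{-1},$$
where the last term has norm at most $C$. By (22), $\|H-\bar H\|_p\le Cr$, so
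$$\|\bar G\|_p\|H-\bar H\|_p\le Cr/\sqrt\lambda\le C\sqrt\eta\le1/2.$$
The Neumann series now shows that $G=(H-\mathrm i\sqrt\lambda I)^{-1}$ satisfies $\|G-\bar G\|_p\le Cr/\lambda$. Thus
$$\|\mathrm{Re}\,G\|_p\le C(1+r/\lambda),\qquad\sqrt\lambda\,\|G\|_p\le C.$$
The off-diagonal blocks of $\mathrm{Re}\,G=H(H^2+\lambda I)^{-1}$ are $M^T$ and $M$. The diagonal blocks of $\sqrt\lambda\,\mathrm{Im}\,G=\lambda(H^2+\lambda I)^{-1}$ are $I-JM$ and $I-MJ$. □

**Theorem 4.3.** *Under Assumption 4.1 and (23), the iteration (3) satisfies*
$$\|x^+-x\|_\infty\le Cr,\qquad\|F(x^+)\|_p\le C(\lambda+r)^2\|F(x)\|_p,\qquad p=2,\infty. \tag{24}$$

*Proof.* Let $\|y-x\|_\infty\le Cr$, and put $v=-MF(y)$. For small $\eta$, Theorem 3.4 gives $\bar y\in X^*$ with $\|y-\bar y\|_p\le C\|F(y)\|_p$ for both values of $p$. In particular, $\|\bar y-x\|_\infty\le Cr$. By (22),
$$F(y)=J(y-\bar y)+\zeta,\qquad\|\zeta\|_p\le Cr\|F(y)\|_p.$$
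Since $(I-JM)J=\lambda M^T$, we have
$$v=-MJ(y-\bar y)-M\zeta,\qquad F(y)+Jv=\lambda M^T(y-\bar y)+(I-JM)\zeta.$$
Lemma 4.2 and $r^2\le\eta\lambda$ give
$$\|v\|_p\le C\|F(y)\|_p,\qquad\|F(y)+Jv\|_p\le C(\lambda+r)\|F(y)\|_p. \tag{25}$$
If $1\le\beta\le1+C\lambda$, then (25) and (22) imply
$$\|F(y)+\beta Jv\|_p+\|F(y+\beta v)\|_p\le C(\lambda+r)\|F(y)\|_p. \tag{26}$$

Apply these estimates first with $y=x$, $v=s$ and $\beta=1$. This gives $\|s\|_\infty\le Cr$, so they also apply with $y=x+s$ and $v=\hat s$. For small $\eta$, (25) with $p=2$ gives
$$\|J\hat s\|\ge\|F(y)\|/2\ge\|\hat s\|/C.$$
Hence $1\le\alpha\le1+C\lambda$, and we may take $\beta=\alpha$. The two instances of (25) and (26) give (24). □

**Theorem 4.4.** *Let Assumptions 3.1 and 4.1 and condition (5) hold. From every $x^0\in\Omega$, Algorithm 2.1 either stops at a solution or converges Q-cubically to one. For $0<\epsilon<1/2$, it reaches $\|F(x^k)\|_\infty\le\epsilon$ in at most*
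$$C+\log_2(1+\|F(x^0)\|_\infty)+\log_3\log_2(1/\epsilon)$$
*iterations, where $C$ depends only on $d,L,c,b',\mu$.*

*Proof.* By Theorem 3.4, $\mathrm{dist}_\infty(x^k,X^*)\le K_0r_k$. So (23) holds with $\lambda=\mu r_k$ once $r_k$ is below a constant $\tau$. Then (24) and (16) give $\mathrm{dist}_\infty(x^+,X^*)\le Cr_k^3$.

Since $X^*\subset\Omega$, the same bound holds for $\Pi x^+$. Therefore
$$\|F(\Pi x^+)\|_\infty\le C_1r_k^3$$
for a constant $C_1\ge1$. Decrease $\tau$ so that $C_1\tau^2\le1/4$. Once $r_k\le\tau$, Step 2 always succeeds, and $r_{k+j}\le2^{-3^j}$. Theorem 3.6 bounds the number of earlier iterations.

In the final phase the steps are at most $Cr_k$ in the maximum norm. So the iterates converge to some $x^*\in X^*$, and
$$r_k/\ell\le\|x^k-x^*\|_\infty\le Cr_k.$$
This proves Q-cubic convergence. □

Theorem 4.3 also applies to the method of [2], which has no block search. That method uses (3) and (4), and computes the ratio
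$$\frac{\|F(x)\|^2-\|F(x^+)\|^2}{\|F(x)\|^2-\|F(x)+Js\|^2+\|F(x+s)\|^2-\|F(x+s)+\alpha J\hat s\|^2}. \tag{27}$$
If the ratio exceeds a fixed $p_2<1$, the step is accepted and $\mu_{k+1}=\max\{\mu_k/4,\mu_{\min}\}$. We disregard its stopping test and start its counter at $k=2$, so that $\delta_k\le3/2$.

**Corollary 4.5.** *Let Assumption 4.1 hold with $\Omega=\mathbf R^n$. There is $\bar\mu>0$, depending only on $d,L,c,b',p_2$, with the following property. For each $\mu_{\min}\in(0,\bar\mu)$ there is $a>0$, depending only on these constants and $\mu_{\min}$, such that the method of [2], started within maximum-norm distance $a$ of $X^*$ with initial $\mu\in(\mu_{\min},\bar\mu]$, reaches $\|F\|\le\epsilon$ in $O(1+\log n+\log\log(1/\epsilon))$ iterations.*

*Proof.* Take $\bar\mu=\eta/2$. While $\mu_{\min}\le\mu_k\le\bar\mu$ and $r\le1$, formula (4) gives
$$\mu_{\min}r^{3/2}\le\lambda_k\le e^{1/e}\bar\mu\le\eta.$$
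So (23) holds if $\mathrm{dist}_\infty(x^k,X^*)\le\eta$ and $r\le(\eta\mu_{\min})^2$.

By (26), the ratio (27) is then $1+O(\eta^2)$, which exceeds $p_2$ for small $\eta$. The step is accepted, $\mu_k$ does not increase, and both $\|F\|$ and $\|F\|_\infty$ are at least halved. By (24), the total displacement is $O(a)$ in the maximum norm. So these conditions persist when $a$ is small.

The initial Euclidean residual is at most $\ell a\sqrt n$. After $O(1+\log n)$ iterations it is below a small constant. From then on $\lambda_k+r\le2\|F(x^k)\|$, and (24) gives $\|F(x^{k+1})\|\le C\|F(x^k)\|^3$. □

**Remark 4.1.** For comparison, take the parameter $\lambda_k=\mu_k\|F(x^k)\|^\delta$ of [10, 11], with $\delta\ge1$ and $\mu_k\ge\mu_{\min}$. Let $F(x)=x$ and $x^0=(a,\dots,a)$. While $\|x^k\|\ge1$, both $s$ and $\hat s$ have length at most $1/\mu_{\min}$. Reaching $\|F\|<1$ therefore takes at least $\mu_{\min}(a\sqrt n-1)/(1+\hat\alpha)$ iterations.

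## 5. Extension to minimization

Lemmas 3.2 and 3.3 also apply when the optimal value is not zero, as in least squares problems with a nonzero residual.

**Assumption 5.1**

(a) $f=\sum_{i\in V}f_i$, where $f_i$ depends only on the $x_j$ with $|i-j|\le1$. The gradient of $f$ is Lipschitz on $\Omega$ with constant $L^2$.

(b) The set $X^*$ of global minimizers of $f$ on $\Omega$ is nonempty. With $f^*$ the minimum value and $0<c\le L$,
$$f(x)-f^*\ge c^2\,\mathrm{dist}(x,X^*)^2\quad\text{for all }x\in\Omega\text{ with }\mathrm{dist}(x,X^*)\le b.$$

We keep the cells of Section 3. The gain available in the cube $Q_1$ is
$$g_Q(x)=f(x)-\inf\{f(z):z\in\Omega,\ z=x\text{ outside }Q_1\}.$$

**Theorem 5.1.** *Let Assumption 5.1 and (5) hold. There is $C_d'$, depending only on $d$, such that*
$$f(x)-f^*\le C_d'(L/c)^2\sum_Qg_Q(x)\qquad\text{for all }x\in\Omega. \tag{28}$$
*In particular, a point that cannot be improved within any cube of side $3R$ is a global minimizer.*

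*Proof.* We first replace Lemma 3.1. In its notation, choose $a\in\{2,6,\dots,R-2\}$ so that $T=T_{a-1}\cup\dots\cup T_{a+2}$ satisfies
$$\|(u-y)_T\|^2\le\frac4R\|(u-y)_{Q_{m+1}\setminus Q_m}\|^2.$$
Define $S$ as before, and put $v=(u-y)_S$ and $v'=(u-y)_{V\setminus S}$. Consider the mixed difference
$$f(y+v)+f(y+v')-f(y+v+v')-f(y).$$
Only the terms $f_i$ with $i\in T_a\cup T_{a+1}$ contribute to it. So it is unchanged when $v$ and $v'$ are replaced by $v_T$ and $v'_T$. It is therefore at most
$$L^2\|v_T\|\|v'_T\|\le\tfrac12L^2\|(u-y)_T\|^2.$$
For $z=y+v$, this and (9) give
$$f(z)-f^*\le f(u)-f(y+v')+(\theta c)^2\|(u-y)_{Q_{m+1}\setminus Q_m}\|^2. \tag{29}$$
The difference $f(u)-f(y+v')$ is at most $g_Q(x)$ when $u=x$ and $m=0$. It is at most zero when $u\in X^*$.

Lemmas 3.2 and 3.3 use $F$ only through (2) and these two cases of (10). By (29), their proofs hold with $(f-f^*)^{1/2}$ in place of $\|F\|$ and with $\rho_Q=(g_Q(x)+\epsilon)^{1/2}$, for any $\epsilon>0$. Squaring (13) and summing over $Q$, we obtain $\bar x\in X^*$ with
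$$\|x-\bar x\|^2\le Cc^{-2}\sum_Q(g_Q(x)+\epsilon),$$
where $C$ depends only on $d$. Expanding $f$ about $x$ gives
$$f(x)-f(\bar x)\le\sum_Q\big[f(x)-f(x+(\bar x-x)_Q)\big]+L^2\|x-\bar x\|^2.$$
Each bracket is at most $g_Q(x)$. Letting $\epsilon\to0$ proves (28). □

**Remark 5.1.** Divide the cells into $4^d$ classes according to their indices modulo 4. No term $f_i$ involves two cubes $Q_1$ of the same class, so the gains within a class add. Suppose that we minimize exactly over all cubes of the class with the largest total gain. By (28), this multiplies $f-f^*$ by at most $1-c^2/(4^dC_d'L^2)$. Repeating the step gives linear convergence to the global minimum value from every point of $\Omega$, at a rate independent of $n$.

## 6. Sharpness of the threshold

We use the following consequence of the edge-isoperimetric inequality of Bollobás and Leader [6]. If $A\subset\{1,\dots,w\}^d$ and $|A|\le w^d/2$, then the number of axis-parallel unit edges joining $A$ to its complement in the cube satisfies
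$$|\partial A|\ge|A|^{(d-1)/d}\ge|A|/w. \tag{30}$$

**Theorem 6.1.** *Let $d\ge2$. There are $\nu$, $L$, $c_d>0$ and $\epsilon_d>0$, depending only on $d$, with the following property. Consider solvable grid systems of polynomial equations of degree at most two on $\Omega=[0,1]^n$, with $D=\sqrt2$, that satisfy Assumption 3.1(a). It is NP-hard to find $x\in\Omega$ with $\|F(x)\|_\infty<\epsilon_d$ under either of the following promises.*

*(a) The bound (2) holds with $c=1/((2+L)\sqrt w)$ and $b=c_dD(L/c)^d$, where $w$ is any fixed positive integer.*

*(b) The bound (21) holds, where $\gamma>d/(d-1)$ is fixed and $\kappa$ is a suitable constant depending only on $d$ and $\gamma$.*

*Proof.* Take a formula in conjunctive normal form. We may assume that it has $h$ variables and $h$ clauses, and that no clause contains a variable twice. Arrange cubes $B_{a,e}$ of side $w$, for $1\le a,e\le h$, in an $h\times h$ array along the first two coordinate directions.

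Each site has two unknowns, $x_i=(p_i,q_i)$. In $B_{a,e}$, the unknown $p$ represents variable $a$, and $q=1$ means that variables $1,\dots,a$ do not satisfy clause $e$. Let $\chi_{a,e}(p)$ be $1-p$, $p$ or $1$ according as variable $a$ occurs in clause $e$ positively, negatively or not at all.

Call two sites *adjacent* if they are joined by an axis-parallel unit edge. The equations are the following.

1. $2p_i(1-p_i)=0$ and $2q_i(1-q_i)=0$ at every site.
2. $x_i-x_j=0$ for adjacent sites in the same cube.
3. $p_i-p_j=0$ for adjacent $i\in B_{a,e}$ and $j\in B_{a,e+1}$.
4. $q_i-q_j\chi_{a,e}(p_i)=0$ for adjacent $i\in B_{a,e}$ and $j\in B_{a-1,e}$. On the corresponding outer face of $B_{1,e}$, the same equation is imposed with $q_j$ replaced by 1.
5. $q_i=0$ on the opposite outer face of $B_{h,e}$.

Assigning each equation to one of its sites gives a grid system, with $\nu$ and $L\ge1$ depending only on $d$. Its solutions are constant on each cube and correspond exactly to the satisfying assignments.

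Let $z\in\{0,1\}^n$ be a nearest rounding of $x\in\Omega$. Equations 1 give $|x_i-z_i|\le|F_i(x)|$. Hence
$$\|x-z\|\le\|F(x)\|,\qquad\|F(z)\|\le(1+L)\|F(x)\|, \tag{31}$$
and $\|F(z)\|_\infty\le(1+\ell)\|F(x)\|_\infty$. The integer $v=\|F(z)\|^2$ is the number of scalar equations violated by $z$.

With $\epsilon_d=1/(1+\ell)$, any $x$ with $\|F(x)\|_\infty<\epsilon_d$ therefore rounds to a satisfying assignment. A polynomial-time solver for the promised systems would decide satisfiability, by running it up to its time bound and checking its output. It remains to verify the promises when the formula is satisfiable.

(a) Put $b=(w^d/8)^{1/2}$, and suppose that $\|x-y\|\le b$ for some $y\in X^*$. Then $z$ and $y$ differ in at most $4b^2=w^d/2$ coordinates. Apply (30) to the set where they differ, in each cube and for $p$ and $q$ separately. Every boundary edge violates an equation of type 2, so $\|z-y\|^2\le wv$. By (31),
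$$\mathrm{dist}(x,X^*)\le(2+L)\sqrt w\,\|F(x)\|.$$
This is (2) with the stated $c$. Moreover, $b=c_dD(L/c)^d$ with $c_d=\frac14(L(2+L))^{-d}$.

(b) Choose $w$, polynomially bounded in $h$, such that $h^2w^d\le w^{(d-1)\gamma}$. If $3v\ge w^{d-1}$, then
$$\mathrm{dist}(z,X^*)^2\le n=2h^2w^d\le2(3v)^\gamma.$$

Suppose instead that $3v<w^{d-1}$. In each cube, replace the values of $p$ and of $q$ in $z$ by their majority values, and call the result $y$. The minority sets $A$ satisfy $\sum_A|\partial A|\le v$.

A line perpendicular to a face through a site of $A$ either lies entirely in $A$ or contains an edge of $\partial A$. So $A$ has at most $|A|/w+|\partial A|\le2|\partial A|$ sites on any face.

Each relation of type 3, 4 or 5 is repeated $w^{d-1}$ times across a face. At most $2v$ of the copies involve a minority value, and at most $v$ are violated by $z$. Some copy is therefore satisfied by the majority values. Thus $y\in X^*$, and (30) gives
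$$\|z-y\|^2=\sum_A|A|\le v^{d/(d-1)}\le v^\gamma.$$

In both cases, (31) yields
$$\mathrm{dist}(x,X^*)\le\|F(x)\|+\sqrt2\,\big(\sqrt3(1+L)\|F(x)\|\big)^\gamma,$$
which implies (21). □

**Remark 6.1.** Adding unknowns in $[0,1]$ that occur in no equation makes these systems square and changes only the constants. With $w=1$, they also satisfy (2) with $b=\infty$ and $1/c=O(\sqrt n)$. So for $d\ge2$, no method for the class of Theorem 3.6 runs in time polynomial in both $n$ and $L/c$, unless P = NP. We do not know the complexity under (21) at the exponent $\gamma=d/(d-1)$ itself.
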